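\documentclass[twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\def\RR{\mathbb{R}}
\def\MM{\mathbb{M}}
\def\XX{\mathbb{X}}
\def\BB{\mathbb{B}}
\def\EE{\mathbb{E}}
\def\G{\mathcal{G}}
\def\C{\mathcal{C}}
\def\cH{\mathcal{H}}
\def\cP{\mathcal{P}}
\def\bS{\mathbf{S}}
\def\eps{\epsilon}
\def\dist{\mathsf{dist}}
\def\supp{\mathsf{supp}}
\def\Prob{\mathsf{Prob}}

\title{Cautious Active Clustering of Overlapping Classes of Different Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
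\maketitle

\begin{abstract}
We study how to label $M$ samples from an unknown mixture on a metric space with one query per class. The existing theory of cautious active clustering requires the whole mixture to have a single dimension. We allow components of arbitrary real dimensions $\alpha_1<\cdots<\alpha_L$, whose supports need not be smooth and may intersect or contain one another. A construction with no tuning parameters finds $L$ and recovers the support of each component separately, the $\ell$-th with accuracy $(\log M/M)^{1/\alpha_\ell}$. With $\gamma=\min_\ell\alpha_{\ell+1}/\alpha_\ell$, it misassigns a fraction $O((\log M/M)^{\gamma-1})$ of the points, and none if $\gamma>2$. The $F$-score of the resulting classification tends to $1$ at this rate. We prove that the accuracy is optimal, and that for $\gamma\le 2$ the number of mistakes is optimal, logarithm included, even among methods allowed $M^{1-\xi}$ queries. Thus $\gamma>2$ is the exact condition for perfect recovery over this model.
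\end{abstract}

\section{Introduction}\label{sec:intro}

The aim of this paper is to extend the theory of cautious active clustering, due to Cloninger and Mhaskar \cite{CM}, to classes of different dimensions whose supports overlap, and to determine the best possible guarantees in that setting. Section~\ref{sec:problem} recalls the learning problem, and Section~\ref{sec:known} recalls the strongest version of their theorem known to us. Section~\ref{sec:preview} explains what that theorem leaves out and previews our results. Related work is discussed in Section~\ref{sec:prior}, and Section~\ref{sec:outline} describes the rest of the paper.

\subsection{Active learning with one query per class}\label{sec:problem}

We observe independent samples $x_1,\dots,x_M$ from a probability measure $\mu^*=\sum_{k=1}^K\mu_k$, where $\mu_k$ is the contribution of class $k$. Neither $K$ nor the $\mu_k$ are known. The label of any sample can be obtained on request, but requests are expensive. The proposal of \cite{CM} is to find the supports of the $\mu_k$ from the unlabeled data, and then to ask for one label in each.

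\subsection{Motivation for our approach}\label{sec:known}

In \cite{CM}, a compactly supported measure is called detectable if there is one exponent $\alpha$ such that small balls of radius $r$ centered on its support have measure comparable to $r^\alpha$. The support is estimated by thresholding a sum of kernels $\Psi_n(x,y)$, localized at scale $1/n$ with decay of order $S>\alpha$.

\begin{theorem}[\cite{CM,MO}]\label{theo:known}
Let $\mu^*$ be detectable with exponent $\alpha$, let $\Theta>0$ be small and $n$ be large, and let $M\ge cn^\alpha\log n$. With high probability,
$$
\supp(\mu^*)\subseteq\Big\{x:\sum_{j}\Psi_n(x,x_j)\ge\Theta\max_i\sum_j\Psi_n(x_i,x_j)\Big\}\subseteq\Big\{x:\dist(x,\supp(\mu^*))\le\frac{c_1}{n\Theta^{1/(S-\alpha)}}\Big\}.
$$
\end{theorem}

This was proved in \cite[Theorem~3.1]{CM} for a Hermite kernel on $\RR^q$, under the stronger condition $M\ge cn^{2\alpha}\log n$. The condition stated above is due to Mhaskar and O'Dowd \cite{MO}, who use a trigonometric kernel on a compact metric space; see also \cite[Theorem~1]{MOT} and \cite{OD}. In these works the classes are then told apart by their distance from one another, after a set of small measure has been put aside.

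\subsection{Separation of measures of different dimensions}\label{sec:preview}

\begin{example}\label{ex:disc}
The first example in \cite{CM} mixes the uniform distributions on a disc and on a segment. This measure is not detectable: the segment forces $\alpha\le1$, and the disc forces $\alpha\ge2$. The estimator itself has a difficulty here. For $S>2$, the integral $\int\Psi_n(x,y)d\mu^*(y)$ has order $n^{-1}$ on the segment and $n^{-2}$ at any other fixed point of the disc, so a fixed threshold $\Theta$ eventually discards the disc. If the segment lies inside the disc, then even exact knowledge of $\supp(\mu^*)$ says nothing about the two classes.
\end{example}

We treat every finite sum of detectable measures. The summands with a common exponent $\alpha_\ell$ form a \emph{stratum}. Our results go beyond Theorem~\ref{theo:known} in four ways.
\begin{enumerate}
\item We recover the support of each stratum separately, with no assumption on the relative position of the strata. Accuracy $1/n$ for stratum $\ell$ needs only $M\ge cn^{\alpha_\ell}\log n$ samples, even if the other exponents are larger.
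\item There is no degree or threshold to choose. The number of strata, their exponents, and a valid error radius for each support are computed from the data.
\item We bound the number of mistakes made with one query per class. It is $O(M^{2-\gamma}(\log M)^{\gamma-1})$, where $\gamma$ is the least ratio of consecutive exponents, and it is $0$ if $\gamma>2$.
\item We prove matching lower bounds. In particular, for fixed $\xi>0$, raising the budget from one query per class to $M^{1-\xi}$ queries improves the worst case by at most a constant factor.
\end{enumerate}

\subsection{Relation to prior work}\label{sec:prior}

Besides \cite{CM,MO}, two papers are close to ours. Arias-Castro \cite{AC} clusters surfaces of mixed integer dimensions using neighborhood graphs. In the noiseless case he needs a separation of larger order than $(\log M/M)^{1/d}$, where $d$ is the largest dimension, and he remarks that local density or dimension estimates might reduce this. Section~\ref{sec:app} confirms that remark. Aamari and Berenfeld \cite{AB} estimate each layer of a mixture of intersecting smooth manifolds at its own optimal rate, and also identify the layers and assign the points to them. The idea of removing layers in increasing order of dimension is theirs. Their method relies on tangent spaces, and smoothness gives them faster rates than are possible here. We assume no smoothness, no linear structure and no integrality of the dimensions, so neither result contains the other.

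Segmentation by local dimension has been proposed as a practical method in \cite{GHPT,AFDLM}, among others. Nearest neighbor distances are used to remove clutter in \cite{BR}, and parameter-free removal of outliers around a single set is studied in \cite{BDWW}. Discarding points with a large neighbor radius and linking the others is the robust single linkage of \cite{CD}, which is analyzed for a manifold with clutter in \cite{BNRSW}. The rate $(\log M/M)^{1/\alpha}$ for estimating one support is classical, as is the method of proving it optimal by deleting a small cell; see \cite{KT,CR}.

To our knowledge, the following are new: the rule for selecting the scales, the simultaneous optimal recovery of overlapping non-smooth strata, and the exact order of the number of mistakes, with its transition at $\gamma=2$ and its insensitivity to the query budget.

\subsection{Outline}\label{sec:outline}

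Section~\ref{sec:notation} contains the definitions and Section~\ref{sec:main} the theorems. Section~\ref{sec:alg} comments on the algorithm, and Section~\ref{sec:app} works out examples. All proofs are in Section~\ref{sec:proofs}.

\section{Notation and definitions}\label{sec:notation}

Throughout, $(\MM,\rho)$ is a separable metric space. On $\RR^q$ we use the $\ell^\infty$ metric. We write $\BB(x,r)$ for the closed ball, $\BB(Y,r)=\{x:\dist(x,Y)\le r\}$, and $|J|$ for the cardinality of a finite set.

\subsection{Measures}

\begin{definition}\label{def:strat}
(a) Let $\alpha\ge0$ and $\Lambda\ge1$. A nonzero Borel measure $\nu$ is \textbf{$(\alpha,\Lambda)$-detectable} if its support is compact and
\begin{align}
\nu(\BB(x,r))&\le\Lambda r^\alpha, && x\in\MM,\ r>0,\label{upper}\\
\nu(\BB(x,r))&\ge r^\alpha/\Lambda, && x\in\supp(\nu),\ 0<r\le1.\label{lower}
\end{align}
(b) A probability measure $\mu^*$ is \textbf{stratified} if $\mu^*=\sum_{\ell=1}^L\nu_\ell$, where $\nu_\ell$ is $(\alpha_\ell,\Lambda)$-detectable and $0\le\alpha_1<\cdots<\alpha_L$. We call $\nu_\ell$ the $\ell$-th stratum and put $\XX_\ell=\supp(\nu_\ell)$.
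\end{definition}

Part (a) is the detectability of \cite{CM}, also known as Ahlfors regularity, with the constants merged into one. A sum of detectable measures with a common exponent is detectable. Hence every finite mixture of detectable measures is stratified. The setting of \cite{CM,MO} is the case $L=1$.

Let $(x_j,z_j)$, $1\le j\le M$, be independent, with $\Prob(x_j\in Y,\ z_j=\ell)=\nu_\ell(Y)$. Only the $x_j$ are observed. We ignore the null event on which some $x_j\notin\XX_{z_j}$, and we count sample points with multiplicity. Put
\begin{equation}\label{scales}
\eps=\frac{\log M}{M},\qquad \delta_\ell=\eps^{1/\alpha_\ell},\qquad \gamma=\min_{1\le\ell<L}\frac{\alpha_{\ell+1}}{\alpha_\ell}\in(1,\infty].
\end{equation}
Here division by $0$ and an empty minimum give $\infty$, and $\eps^\infty=0$.

\medskip
\noindent\textbf{Constant convention.}
\emph{The letters $c,c_1,\dots$ stand for positive constants that may change from line to line. They depend only on $\Lambda$ and the list of exponents, and on the kernel constants or on $q$ when these are present. The constant $C^*$ has the same dependence but a fixed value. We write $A\sim B$ if $c_1B\le A\le c_2B$. No constant depends on the relative position of the sets $\XX_\ell$.}

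\subsection{$F$-score}

We use the score of \cite[Section~2.2]{CM}. Given a finite measure $\nu$, disjoint clusters $\C_i$ of positive measure and true classes $\mathcal{L}_k$, set
$$
F(\C_i)=\max_k\frac{2\nu(\C_i\cap\mathcal{L}_k)}{\nu(\C_i)+\nu(\mathcal{L}_k)},\qquad
\mathcal{F}=\frac{\sum_i\nu(\C_i)F(\C_i)}{\sum_i\nu(\C_i)}.
$$
For a clustering of the sample, $\nu$ is the counting measure on $\{1,\dots,M\}$.

\subsection{Localized kernels}

Fix $S>\alpha_L$, $0<\kappa_1\le1$ and $\kappa_2>0$. A function $\Psi_n:\MM\times\MM\to[0,\infty)$ is \textbf{localized at scale $1/n$} if
\begin{equation}\label{kernel}
\Psi_n(x,y)\le\frac{\kappa_2}{\max(1,(n\rho(x,y))^S)}\ \text{ for all }x,y,\qquad
\Psi_n(x,y)\ge\kappa_1\ \text{ if }x\in\supp(\mu^*),\ \rho(x,y)\le\frac{\kappa_1}n.
\end{equation}
If $\Phi_n$ is the Hermite kernel on $\RR^q$, then \cite[Proposition~6.1]{CM} gives \eqref{kernel} for $\Psi_n=n^{-2q}\Phi_n^2$, provided that $\supp(\mu^*)\subseteq\BB(0,\kappa n)$ with the constant $\kappa$ of that proposition. The kernel of \cite{MO} with a nonnegative filter, divided by $n^2$, is another example.

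\subsection{Scales determined by the data}\label{sec:construction}

For $J\subseteq\{1,\dots,M\}$ and $1\le k\le|J|$, let $R_k(J;x)$ be the $k$-th smallest of the numbers $\rho(x,x_j)$, $j\in J$. It is a $1$-Lipschitz function of $x$. Put
$$
m=\lceil12\log M\rceil,\qquad m_0=\lceil\sqrt m\,\rceil.
$$
Start with $J=\{1,\dots,M\}$. For $\ell=1,2,\dots$, as long as $|J|\ge4m$, \textbf{round $\ell$} computes
\begin{equation}\label{round1}
a=\min_{j\in J}R_m(J;x_j),\qquad A=\{j\in J:R_{m_0}(J;x_j)\le a\},\qquad \tau_\ell=8\max_{j\in A}R_{4m}(J;x_j),
\end{equation}
\begin{equation}\label{round2}
\G_\ell=\{x\in\MM:R_m(J;x)\le\tau_\ell\},\qquad J_\ell=\{j\in J:x_j\in\G_\ell\},
\end{equation}
and then replaces $J$ by $J\setminus J_\ell$. Since $\emptyset\ne A\subseteq J_\ell$, the process stops. Let $\widehat L$ be the number of rounds, and put $\widehat z_j=\ell$ for $j\in J_\ell$.

\section{Main theorems}\label{sec:main}

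The first theorem says that round $\ell$ finds stratum $\ell$. The construction uses none of $L$, $\Lambda$ or the exponents.

\begin{theorem}\label{theo:main}
Let $\mu^*$ be stratified and $M\ge c_1$. With probability at least $1-c_2M^{-c_3}$, all of the following hold.

{\rm(a)} $\widehat L=L$, and $J_1,\dots,J_L$ is a partition of $\{1,\dots,M\}$.

{\rm(b)} For $\ell=1,\dots,L$,
\begin{equation}\label{sandwich}
\XX_\ell\subseteq\G_\ell\subseteq\BB(\XX_\ell,\tau_\ell),\qquad c_4\delta_\ell\le\tau_\ell\le C^*\delta_\ell.
\end{equation}

{\rm(c)} For every $j$ we have $\widehat z_j\le z_j$, and $\widehat z_j=i<z_j$ is possible only if $x_j\in\BB(\XX_i,C^*\delta_i)$. Moreover,
\begin{equation}\label{mistakes}
|\{j:\widehat z_j\ne z_j\}|\le c_5M\left(\frac{\log M}{M}\right)^{\gamma-1},
\end{equation}
and if $\gamma>2$ then $\widehat z_j=z_j$ for all $j$.
\end{theorem}

\begin{rem}
The radius $\tau_\ell$ in \eqref{sandwich} is observed. It also determines the exponent: $\tau_\ell=0$ exactly when $\alpha_\ell=0$, and otherwise $|\log\eps/\log\tau_\ell-\alpha_\ell|\le c/\log M$.
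\end{rem}

Next, the thresholded kernel estimator of \cite{CM} works for every stratum once its sum is restricted to $J_\ell$.

\begin{theorem}\label{theo:kernel}
Let $\mu^*$ be stratified. With probability at least $1-c_2M^{-c_3}$, the following statements hold simultaneously for every $\ell$, every $0<\Theta\le c_4$, every $n\ge2$ with
\begin{equation}\label{Mcond}
M\ge c_1n^{\alpha_\ell}\log n,
\end{equation}
and every $\Psi_n$ satisfying \eqref{kernel}. Put $r_n=c_5\Theta^{-1/(S-\alpha_\ell)}/n$ and
$$
\cH=\Big\{x\in\MM:\sum_{j\in J_\ell}\Psi_n(x,x_j)\ge\Theta\max_{i\in J_\ell}\sum_{j\in J_\ell}\Psi_n(x_i,x_j)\Big\}.
$$

{\rm(a)} We have $\XX_\ell\subseteq\cH\subseteq\BB(\XX_\ell,r_n)$.

{\rm(b)} Let $\bS_0,\bS_1,\dots,\bS_{K'}$ be a Borel partition of $\XX_\ell$ in which $\bS_1,\dots,\bS_{K'}$ are nonempty and at mutual distance at least $2\eta$, where $\eta\ge4r_n$. Then the sets $\cH_k=\cH\cap\BB(\bS_k,2r_n)$, $1\le k\le K'$, are at mutual distance at least $\eta$, and $\bS_k\subseteq\cH_k$. Their $F$-score with respect to $\nu_\ell$ and $\bS_1,\dots,\bS_{K'}$ is at least $1-\nu_\ell(\bS_0)/\nu_\ell(\MM)$. If $n^{\alpha_\ell}\nu_\ell(\bS_0)<1/\Lambda$, their union is $\cH$.
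\end{theorem}

\begin{rem}
If $L=1$, then $J_1$ is the whole sample and $\cH$ is the set in Theorem~\ref{theo:known}. This special case gives Theorem~\ref{theo:known}. It also gives the conclusions of \cite[Theorems~3.1--3.3]{CM} with $n^\alpha$ in place of $n^{2\alpha}$, and without their condition on the mass of the smallest cluster.
\end{rem}

We turn to classification. Suppose that each $\XX_\ell$ is partitioned into finitely many nonempty compact sets. List all of these as $\bS_1,\dots,\bS_K$, and let $\ell(k)$ be the stratum of $\bS_k$. Sample $j$ has the \textbf{label} $y_j=k$ if $z_j=\ell(k)$ and $x_j\in\bS_k$. Classes from different strata may overlap in any way. For $\eta\ge0$, a set is \textbf{$\eta$-chained} if, for every $\eta'>\eta$, any two of its points are joined by a finite sequence in the set with steps at most $\eta'$. Connected sets are $0$-chained, so for connected classes one takes $\eta=0$ below.

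\begin{theorem}\label{theo:labels}
Let $\mu^*$ be stratified, $M\ge c_1$ and $\eta\ge0$. Assume that every $\bS_k$ is $\eta$-chained, and that
\begin{equation}\label{samesep}
\dist(\bS_k,\bS_{k'})>\eta+4C^*\delta_\ell\qquad\text{whenever }k\ne k'\text{ and }\ell(k)=\ell(k')=\ell.
\end{equation}
For each $\ell$, join $i,j\in J_\ell$ by an edge if $\rho(x_i,x_j)\le\eta+2\tau_\ell$. In each connected component, query the smallest index and give its label to the whole component. Then, with probability at least $1-c_2M^{-c_3}-c_2K\eps^{\gamma-1}$, exactly $K$ queries are made, at most $c_4M\eps^{\gamma-1}$ samples are mislabeled, and the components satisfy
$$
\mathcal{F}\ge1-2c_4\left(\frac{\log M}{M}\right)^{\gamma-1}.
$$
If $\gamma>2$, then on the same event every label is correct and $\mathcal{F}=1$.
\end{theorem}

\begin{rem}
Some condition on classes within one stratum is needed. If the uniform measure on $[0,1]$ is cut into two classes at an unknown point, the unlabeled sample carries no information about the cut, and a bounded number of queries cannot locate it with vanishing error.
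\end{rem}

The last theorem shows that \eqref{sandwich} and \eqref{mistakes} cannot be improved. The competing methods may be randomized and may know $\Lambda$ and the exponents.

\begin{theorem}\label{theo:lower}
Let $0\le\alpha_1<\cdots<\alpha_L\le q$. There is $\Lambda=\Lambda(q,L)$ for which the family $\mathfrak{P}$ of stratified measures on $[0,1]^q$ with these exponents and this constant has the following properties as $M\to\infty$.

{\rm(a)} Let $\alpha_\ell>0$, and let $d_H$ be the Hausdorff distance. Every estimator $\widehat\XX$ based on all the pairs $(x_j,z_j)$ satisfies
$$
\sup_{\mu^*\in\mathfrak{P}}\Prob\big(d_H(\widehat\XX,\XX_\ell)\ge c\delta_\ell\big)\to1.
$$

{\rm(b)} Let $\gamma\le2$ and $0<\xi<1$. There is $c_\xi>0$ such that every method which sees $x_1,\dots,x_M$, adaptively queries at most $M^{1-\xi}$ of the $z_j$, and outputs $\widetilde z_1,\dots,\widetilde z_M$ satisfies
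$$
\sup_{\mu^*\in\mathfrak{P}}\Prob\left(|\{j:\widetilde z_j\ne z_j\}|\ge c_\xi M\left(\frac{\log M}M\right)^{\gamma-1}\right)\to1.
$$
\end{theorem}

In part (b) each stratum is one class. Theorem~\ref{theo:labels} applies to all of $\mathfrak{P}$ with $\eta=1$, and attains this order with $L$ queries.

\section{Algorithmic considerations}\label{sec:alg}

\subsection{The three neighbor counts}

At the start of round $\ell$, the remaining points are densest on $\XX_\ell$, and the radius $a$ has order $\delta_\ell$. However, $a$ reflects the densest part of $\XX_\ell$, while $\tau_\ell$ must suffice for the sparsest part. The ratio of the two depends on the unknown $\Lambda$. Multiplying $a$ by a slowly growing factor would lose the optimal rates.

The set $A$ resolves this. Since $m_0\to\infty$, later strata cannot put $m_0$ points in a ball of radius $a$, so every point indexed by $A$ is close to $\XX_\ell$. Since $m_0=o(\log M)$, even the sparsest part of $\XX_\ell$ contributes to $A$. The maximum in \eqref{round1} therefore measures the radius needed there, and the count $4m$ leaves room for random fluctuations.

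\subsection{Computational complexity}

Only the distances $\rho(x_i,x_j)$ are needed to label the sample. Given these, one round takes $O(M^2)$ operations by linear-time selection, and so does the computation of the connected components. On the event of Theorem~\ref{theo:main} the total is $O(LM^2)$. The numerical constants were chosen to keep the proofs short, and the resulting lower bound on $M$ is large. We make no claim about performance on small samples.

\section{Applications}\label{sec:app}

\begin{example}[The disc and the segment]
In Example~\ref{ex:disc} we have $\gamma=2$. Wherever the segment lies, it is recovered with accuracy $O(\log M/M)$ and the disc with accuracy $O(\sqrt{\log M/M})$. Two queries label all but $O(\log M)$ points. If the segment is perpendicular to the boundary and touches the disc from outside, then $M\nu_2(\BB(\XX_1,C^*\delta_1))\le c(\log M)^2/M$. By Theorem~\ref{theo:main}(c), there are then no mistakes with probability tending to $1$.
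\end{example}

\begin{example}[Nested classes and clutter]
For a smooth curve on a smooth surface inside a solid body, all connected and uniformly sampled, $\gamma=3/2$. Three queries leave $O(\sqrt{M\log M})$ mistakes. If a detectable measure of exponent $\alpha<q/2$ is mixed with the uniform measure on a cube in $\RR^q$ containing its support, then with high probability every sample is attributed correctly. This covers the middle-thirds Cantor measure inside a square.
\end{example}

\begin{example}[Separated classes]
If $\dist(\XX_i,\XX_\ell)>C^*\delta_i$ for all $i<\ell$, then Theorem~\ref{theo:main}(c) excludes mistakes for any $\gamma$. The separation needed between two classes is thus governed by the smaller of their two dimensions. The noiseless case of \cite[Theorem~1]{AC} uses the largest dimension in the mixture.
\end{example}

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:back} collects two probabilistic facts, and Section~\ref{sec:prep} analyzes a single round. The upper bounds are proved in Section~\ref{sec:mainproofs} and the lower bounds in Section~\ref{sec:lowerproof}. We assume throughout that $M$ exceeds a sufficiently large constant. In particular, $12\eps\le m/M\le13\eps$.

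\subsection{Background}\label{sec:back}

The first two estimates below are the multiplicative Chernoff bounds \cite{HR}. The third is the union bound over $k$-element subsets.

\begin{prop}
Let $Z$ be binomial, $t>0$, and let $k\ge1$ be an integer. Then
\begin{align}
\Prob(Z\le t)&\le e^{-t/4}&&\text{if }\EE Z\ge2t,\label{ch1}\\
\Prob(Z\ge4t)&\le e^{-t/9}&&\text{if }\EE Z\le3t,\label{ch2}\\
\Prob(Z\ge k)&\le(\EE Z)^k/k!\le(e\,\EE Z/k)^k.\label{ch3}
\end{align}
\end{prop}

\begin{prop}\label{prop:occupancy}
Consider $M$ independent trials and $N$ disjoint boxes, each of probability $p\le1/2$ and each with a marked part of probability $p'$. Let $Z_0$ count the empty boxes. Let $Z_1$ count the boxes that receive exactly one trial, with that trial in the marked part. Then
$$
\EE Z_0=N(1-p)^M,\qquad \EE Z_1=NMp'(1-p)^{M-1}.
$$
For either variable $Z$, if $p\to0$ and $\EE Z\to\infty$, then $Z/\EE Z\to1$ in probability.
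\end{prop}

\begin{proof}
The means follow by linearity. The second factorial moments are $N(N-1)(1-2p)^M$ and $N(N-1)M(M-1)p'^2(1-2p)^{M-2}$. Since $1-2p\le(1-p)^2$, each is at most $(1-p)^{-2}(\EE Z)^2$. Thus $\mathrm{Var}(Z)/(\EE Z)^2\le1/\EE Z+(1-p)^{-2}-1\to0$.
\end{proof}

\subsection{Preparatory results}\label{sec:prep}

An \emph{$s$-net} of $Y$ is a maximal subset of $Y$ whose points are at mutual distance greater than $s$. The balls of radius $s$ about its points cover $Y$.

\begin{lemma}\label{lemma:net}
Let $Y\subseteq\XX_i$, $0<s\le1$, and let $P$ be an $s$-net of $Y$. Then
\begin{equation}\label{netsize}
|P|\le cs^{-\alpha_i}\nu_i(\BB(Y,s)),
\end{equation}
and for $\ell>i$,
\begin{equation}\label{tube}
\nu_\ell(\BB(Y,s))\le cs^{\alpha_\ell-\alpha_i}\nu_i(\BB(Y,s)).
\end{equation}
In particular, $\nu_\ell(\XX_i)=0$ for $\ell>i$.
\end{lemma}

\begin{proof}
The balls $\BB(p,s/2)$, $p\in P$, are disjoint subsets of $\BB(Y,s)$, so \eqref{lower} gives \eqref{netsize}. The balls $\BB(p,2s)$ cover $\BB(Y,s)$, so \eqref{upper} and \eqref{netsize} give \eqref{tube}. For the last claim, take $Y=\XX_i$ and let $s\to0$.
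\end{proof}

Define the deterministic objects
$$
\Delta_\ell=\delta_\ell\log M,\qquad T_\ell=\bigcup_{i<\ell}\BB(\XX_i,\Delta_i),\qquad \nu_\ell^\circ=\nu_\ell|_{\MM\setminus T_\ell},\qquad \nu_{>\ell}=\sum_{i>\ell}\nu_i.
$$
We have $\Delta_1\le\cdots\le\Delta_L\le1$. We will see that $T_\ell$ contains all the points removed before round $\ell$. The next lemma shows that, at the scale of round $\ell$, both this loss and the later strata are negligible in every ball.

\begin{lemma}\label{lemma:negligible}
There is $\sigma>0$, depending only on the exponents, such that if $\alpha_\ell>0$ then
\begin{equation}\label{negligible}
(\nu_\ell-\nu_\ell^\circ+\nu_{>\ell})(\BB(x,\Delta_\ell))\le M^{-1-\sigma},\qquad x\in\MM.
\end{equation}
\end{lemma}

\begin{proof}
For $i>\ell$, \eqref{upper} gives $\nu_i(\BB(x,\Delta_\ell))\le\Lambda\eps^{\alpha_i/\alpha_\ell}(\log M)^{\alpha_i}$, and $\alpha_i/\alpha_\ell>1$.

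Now let $i<\ell$. If $\alpha_i=0$, then $\BB(\XX_i,\Delta_i)=\XX_i$ is $\nu_\ell$-null. Otherwise put $Y=\XX_i\cap\BB(x,2\Delta_\ell)$. Then
$$
\BB(\XX_i,\Delta_i)\cap\BB(x,\Delta_\ell)\subseteq\BB(Y,\Delta_i)\subseteq\BB(x,3\Delta_\ell).
$$
By \eqref{tube} and \eqref{upper}, the set on the left has $\nu_\ell$-measure at most
$$
c\Delta_i^{\alpha_\ell-\alpha_i}\Delta_\ell^{\alpha_i}=c\,\eps^{t+1/t-1}(\log M)^{\alpha_\ell},\qquad t=\alpha_\ell/\alpha_i>1.
$$
Since $t+1/t-1>1$, each of the finitely many terms contains $\eps$ to a power greater than $1$. This proves \eqref{negligible} for large $M$.
\end{proof}

For the rest of this subsection, fix $\ell$ with $\alpha=\alpha_\ell>0$. Call $j$, or $x_j$, \textbf{clean} if $z_j=\ell$ and $x_j\notin T_\ell$. Put
$$
u=\Big(\frac{\eps}{2\Lambda}\Big)^{1/\alpha},\qquad \bar b=(105\Lambda\eps)^{1/\alpha},\qquad
b=\inf\Big\{r>0:\nu^\circ_\ell(\BB(x,r))\ge\frac{2m}M\text{ for all }x\in\XX_\ell\Big\}.
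$$
Fix $C^*\ge1$ such that $C^*\ge32(105\Lambda)^{1/\alpha_i}$ for all positive $\alpha_i$. Then $32\bar b\le C^*\delta_\ell\le\Delta_\ell/2$ for large $M$. By \eqref{lower} and \eqref{negligible},
\begin{equation}\label{bbar}
\nu_\ell^\circ(\BB(x,\bar b))\ge104\eps\ge8m/M,\qquad x\in\XX_\ell.
\end{equation}
By \eqref{upper} and \eqref{negligible},
\begin{equation}\label{umass}
(\nu_\ell+\nu_{>\ell})(\BB(x,u))\le\eps,\qquad x\in\MM.
\end{equation}
Hence $u\le b\le\bar b$, and all three are $\sim\delta_\ell$. Since balls are closed, $\nu_\ell^\circ(\BB(x,b))\ge2m/M$ for all $x\in\XX_\ell$. By the definition of $b$, we can fix a nonrandom point $x^*\in\XX_\ell$ with $\nu_\ell^\circ(\BB(x^*,b/2))<2m/M$.

\begin{lemma}\label{lemma:events}
With probability at least $1-cM^{-c_1}$, the following hold.
\begin{enumerate}
\item[\rm(E1)] For every $x\in\XX_\ell$, there are at least $m$ clean points in $\BB(x,2b)$ and at least $4m$ in $\BB(x,2\bar b)$.
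\item[\rm(E2)] For every $j$, the ball $\BB(x_j,u)$ contains fewer than $m$ points $x_i$ with $z_i\ge\ell$.
\item[\rm(E3)] For every $j$, the ball $\BB(x_j,\Delta_\ell)$ contains fewer than $m_0$ points $x_i$ with $z_i>\ell$.
\item[\rm(E4)] The ball $\BB(x^*,b/2)$ contains fewer than $4m$ points $x_i$ with $z_i\ge\ell$, and $\BB(x^*,u/4)$ contains at least $m_0$ clean points.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be a $b$-net of $\XX_\ell$. By \eqref{netsize}, $|P|\le cM$. For $p\in P$, the expected numbers of clean points in $\BB(p,b)$ and $\BB(p,\bar b)$ are at least $2m$ and $8m$. By \eqref{ch1}, the actual numbers are at least $m$ and $4m$, except with probability $2e^{-m/4}\le2M^{-3}$. Every $x\in\XX_\ell$ is within $b$ of $P$, so (E1) fails with probability at most $cM^{-2}$.

For (E2) and (E3), condition on $(x_j,z_j)$ and count the indices $i\ne j$. In (E2) the count is binomial with mean at most $\log M$, by \eqref{umass}. By \eqref{ch3}, it reaches $m-1\ge11\log M$ with probability at most $(e/11)^{11\log M}\le M^{-11}$. In (E3) the mean is at most $M^{-\sigma}$, by \eqref{negligible}. The count reaches $m_0-1$ with probability at most $M^{-\sigma(m_0-1)}$, which is at most $M^{-2}$ because $m_0\to\infty$. Now sum over $j$.

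The first count in (E4) has mean at most $2m+1\le3m$, by the choice of $x^*$ and \eqref{negligible}. By \eqref{ch2}, it reaches $4m$ with probability at most $e^{-m/9}\le M^{-1}$. The second has mean at least $M(u/4)^\alpha/\Lambda-1\ge2c_2\log M$, for some $c_2>0$. Since $m_0\le c_2\log M$ for large $M$, \eqref{ch1} shows that it is less than $m_0$ with probability at most $M^{-c_2/4}$.
\end{proof}

The next lemma is deterministic, so it applies to a set $J$ that depends on the sample.

\begin{lemma}\label{lemma:round}
Assume {\rm(E1)--(E4)}. Suppose that $J$ contains every clean index and no index with $z_j<\ell$. Then $|J|\ge4m$, and the output of \eqref{round1}--\eqref{round2} satisfies $2b\le\tau_\ell\le C^*\delta_\ell$ and
\begin{equation}\label{strong}
\XX_\ell\subseteq\G_\ell\subseteq\BB(\cP_\ell,\tau_\ell),\qquad\text{where }\cP_\ell=\{x_j:j\in J_\ell,\ z_j=\ell\}\subseteq\XX_\ell.
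\end{equation}
In particular, $J_\ell$ contains every clean index.
\end{lemma}

\begin{proof}
By (E1), $|J|\ge4m$ and $R_m(J;x_j)\le2b$ for every clean $j$. Together with (E2), this gives $u<a\le2b$.

Let $j\in A$. The ball $\BB(x_j,a)$ contains $m_0$ points indexed by $J$, and $a\le\Delta_\ell$. By (E3), one of these points comes from stratum $\ell$ and so lies in $\XX_\ell$. Applying (E1) at that point gives $R_{4m}(J;x_j)\le a+2\bar b\le4\bar b$. Hence $\tau_\ell\le32\bar b\le C^*\delta_\ell$.

For the lower bound, take a clean point $x_j\in\BB(x^*,u/4)$. By (E4), $R_{m_0}(J;x_j)\le u/2<a$, so $j\in A$. By (E4) again,
$$
R_{4m}(J;x_j)\ge R_{4m}(J;x^*)-u/4\ge b/2-b/4=b/4.
$$
Thus $\tau_\ell\ge2b$, and (E1) gives $\XX_\ell\subseteq\G_\ell$. In particular, every $j\in J$ with $z_j=\ell$ belongs to $J_\ell$.

Finally, let $x\in\G_\ell$. The ball $\BB(x,\tau_\ell)$ contains $m\ge m_0$ points indexed by $J$. They all lie within $2\tau_\ell\le\Delta_\ell$ of any one of them. By (E3), one of them comes from stratum $\ell$, and hence belongs to $\cP_\ell$.
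\end{proof}

\subsection{Proofs of the main theorems}\label{sec:mainproofs}

If $\alpha_1=0$, then \eqref{lower} shows that $\XX_1$ consists of at most $\Lambda$ atoms, each of mass at least $1/\Lambda$. The other strata have no atoms. By \eqref{ch1}, the following then holds with probability at least $1-\Lambda e^{-M/(8\Lambda)}$.
\begin{enumerate}
\item[(E0)] Each point of $\XX_1$ is sampled at least $M/(2\Lambda)$ times, always with $z_j=1$, and no other point is sampled twice.
\end{enumerate}
Let $\mathcal{E}$ be the event that (E1)--(E4) hold for every $\ell$ with $\alpha_\ell>0$, and that (E0) holds if $\alpha_1=0$. Then $\Prob(\mathcal{E})\ge1-cM^{-c_1}$.

\begin{proof}[Proof of Theorem~\ref{theo:main}]
We show by induction that, on $\mathcal{E}$, round $\ell$ takes place and satisfies \eqref{sandwich} and \eqref{strong} for each $\ell\le L$.

If $\alpha_\ell=0$, then $\ell=1$. Since $M/(2\Lambda)\ge4m$ and $m_0\ge2$, (E0) gives $a=0$, $A=\{j:z_j=1\}$, $\tau_1=0$ and $\G_1=\cP_1=\XX_1$.

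Let $\alpha_\ell>0$. After the earlier rounds, $J=\{j:x_j\notin\bigcup_{i<\ell}\G_i\}$, and the induction hypothesis gives
$$
\bigcup_{i<\ell}\XX_i\subseteq\bigcup_{i<\ell}\G_i\subseteq T_\ell.
$$
So $J$ contains every clean index and no index with $z_j<\ell$. Lemma~\ref{lemma:round} completes the induction. After round $L$ the set $J$ is empty. This proves (a) and (b).

We have $\widehat z_j=\min\{\ell:x_j\in\G_\ell\}$, so \eqref{sandwich} gives the first sentence of (c). The number of mistakes is therefore at most the number $Z$ of indices $j$ such that $x_j\in\BB(\XX_i,C^*\delta_i)$ for some $i<z_j$. This variable is binomial. By Lemma~\ref{lemma:net}, the terms with $\alpha_i=0$ contribute nothing to its mean, and
$$
\EE Z\le cM\sum_{i<\ell,\ \alpha_i>0}\delta_i^{\alpha_\ell-\alpha_i}\le3c_1M\eps^{\gamma-1}.
$$
If $\gamma\le2$, then $M\eps^{\gamma-1}\ge\log M$, and \eqref{ch2} gives $Z\le4c_1M\eps^{\gamma-1}$ except with probability $M^{-c_1/9}$. If $\gamma>2$, then $\Prob(Z\ge1)\le\EE Z\le cM^{-c_2}$.
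\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:kernel}]
We work on $\mathcal{E}$ and write $\alpha=\alpha_\ell$, $\tau=\tau_\ell$, and $\mathsf{N}(x,r)=|\{j\in J_\ell:x_j\in\BB(x,r)\}|$. We first show that, for positive $r\ge2\tau$,
\begin{equation}\label{counts}
\mathsf{N}(x,r)\le cMr^\alpha\quad(x\in\MM),\qquad\qquad \mathsf{N}(x,r)\ge c_1Mr^\alpha\quad(x\in\XX_\ell,\ r\le1).
\end{equation}
For $\alpha=0$ this follows from (E0), so let $\alpha>0$.

Take a $u$-net $P$ of $\cP_\ell\cap\BB(x,r+\tau)$. Since $u\le\tau\le r/2$, \eqref{netsize} and \eqref{upper} give $|P|\le cr^\alpha/\eps$. A point counted by $\mathsf{N}(x,r)$ with $z_j=\ell$ is within $u$ of $P$. By \eqref{strong}, one with $z_j>\ell$ is within $u+\tau\le\Delta_\ell$ of $P$. The points of $P$ are sample points, so (E2) and (E3) give $\mathsf{N}(x,r)\le(m+m_0)|P|\le cMr^\alpha$.

For the lower bound, take a $2\tau$-net $P$ of $\XX_\ell\cap\BB(x,r/2)$. By \eqref{upper} and \eqref{lower}, $|P|\Lambda(2\tau)^\alpha\ge(r/2)^\alpha/\Lambda$, so $|P|\ge cr^\alpha/\eps$. The balls $\BB(p,\tau)$, $p\in P$, are disjoint subsets of $\BB(x,r)$. Each contains $m$ clean points, by (E1) and $\tau\ge2b$. This proves \eqref{counts}.

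The function $t/\log t$ increases for $t\ge e$. Hence \eqref{Mcond}, with a large enough constant, makes $M$ large and makes $M/\log M$ exceed any prescribed multiple of $n^\alpha$. We may therefore assume that $2\tau\le\kappa_1/n$.

Put $f(x)=\sum_{j\in J_\ell}\Psi_n(x,x_j)$. For $x\in\XX_\ell$, we have $f(x)\ge\kappa_1\mathsf{N}(x,\kappa_1/n)\ge cMn^{-\alpha}$. For all $x\in\MM$ and $t\ge1$, a dyadic decomposition as in \cite[Lemma~6.1]{CM} gives
\begin{equation}\label{tail}
\sum_{j\in J_\ell,\ \rho(x,x_j)>t/n}\Psi_n(x,x_j)\le\kappa_2\sum_{k\ge0}(2^kt)^{-S}\,\mathsf{N}(x,2^{k+1}t/n)\le cMn^{-\alpha}t^{\alpha-S}.
\end{equation}
Taking $t=1$ and adding $\kappa_2\mathsf{N}(x,1/n)$, we get $f\le cMn^{-\alpha}$ on $\MM$. Since $\cP_\ell\ne\emptyset$, it follows that $f^*=\max_{i\in J_\ell}f(x_i)\sim Mn^{-\alpha}$. Hence $\XX_\ell\subseteq\cH$ if $\Theta$ is at most a small constant.

If $\dist(x,\XX_\ell)>2t/n$, then $\rho(x,x_j)>t/n$ for all $j\in J_\ell$, and \eqref{tail} gives $f(x)\le ct^{\alpha-S}f^*$. This is less than $\Theta f^*$ when $t$ is a large constant multiple of $\Theta^{-1/(S-\alpha)}$. Part (a) follows with $r_n=2t/n\ge1/n$.

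In (b), the sets $\cH_k$ are at mutual distance at least $2\eta-4r_n\ge\eta$, and $\bS_k\subseteq\cH_k$ by (a). Consequently,
$$
\nu_\ell(\cH_k)F(\cH_k)\ge\frac{2\nu_\ell(\cH_k)\nu_\ell(\bS_k)}{\nu_\ell(\cH_k)+\nu_\ell(\bS_k)}\ge\nu_\ell(\bS_k).
$$
Summing over $k$ and using $\sum_k\nu_\ell(\cH_k)\le\nu_\ell(\MM)$ gives the bound on the score. Finally, if $n^\alpha\nu_\ell(\bS_0)<1/\Lambda$, then by \eqref{lower} every ball $\BB(x,1/n)$ with $x\in\XX_\ell$ meets some $\bS_k$ with $k\ge1$. So every point of $\cH$ is within $r_n+1/n\le2r_n$ of such a set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:labels}]
We work on $\mathcal{E}$. Fix $\ell$ and write $\tau=\tau_\ell$. For $\ell(k)=\ell$, put $\C_k=\{j\in J_\ell:\dist(x_j,\bS_k)\le\tau\}$. By \eqref{strong} and \eqref{samesep}, these sets are nonempty and partition $J_\ell$. Points from two different sets are more than $\eta+2\tau$ apart, so no edge joins them. If $j\in\C_k$ and $z_j=\ell$, then $x_j\in\bS_k$ and $y_j=k$.

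We claim that $\C_k$ is connected. By \eqref{strong}, each of its points is within $\tau$ of a point of $\cP_\ell\cap\bS_k$, so it suffices to connect two points of the latter set. Choose $\eta'>\eta$ so that no distance between sample points lies in $(\eta+2\tau,\eta'+2\tau]$. Join the two points by a chain in $\bS_k$ with steps at most $\eta'$. By \eqref{strong}, we can move each interior point of the chain by at most $\tau$ to a point of $\cP_\ell\cap\bS_k$. The new steps are at most $\eta'+2\tau$, hence at most $\eta+2\tau$. This proves the claim. The components are therefore $\C_1,\dots,\C_K$, and $K$ queries are made.

Next we bound the probability that the query in $\C_k$ returns a label other than $k$. By (E0), this cannot happen if $\alpha_\ell=0$, so let $\alpha_\ell>0$. Put $s=C^*\delta_\ell$ and
$$
U=\{j\text{ clean}:x_j\in\bS_k\},\qquad V=\{j:z_j>\ell,\ x_j\in\BB(\bS_k,s)\}.
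$$
On $\mathcal{E}$ we have $U\subseteq\C_k$, and every $j\in\C_k$ with $y_j\ne k$ lies in $V$. So a wrong answer implies that the least element of $U\cup V$ lies in $V$. Membership of $j$ in $U$ or $V$ depends only on $(x_j,z_j)$. By independence, the latter event has probability at most
\begin{equation}\label{ratio}
\nu_{>\ell}(\BB(\bS_k,s))\big/\nu_\ell^\circ(\bS_k).
\end{equation}
By \eqref{samesep}, $\nu_\ell(\BB(\bS_k,s))=\nu_\ell(\bS_k)>0$. So \eqref{tube} bounds the numerator by $c\eps^{\gamma-1}\nu_\ell(\bS_k)$. By \eqref{netsize}, $\bS_k$ is covered by at most $c\nu_\ell(\bS_k)/\eps$ balls of radius $s\le\Delta_\ell$. Hence \eqref{negligible} gives $(\nu_\ell-\nu_\ell^\circ)(\bS_k)\le cM^{-\sigma}\nu_\ell(\bS_k)\le\nu_\ell(\bS_k)/2$. Thus \eqref{ratio} is at most $c\eps^{\gamma-1}$.

It follows that, outside an event of probability $cK\eps^{\gamma-1}$, each $\C_k$ receives the label $k$. The mislabeled indices are then exactly those with $\widehat z_j\ne z_j$, and Theorem~\ref{theo:main}(c) bounds their number $E$. With $\mathcal{L}_k=\{j:y_j=k\}$, we have $1-F(\C_k)\le|\C_k\triangle\mathcal{L}_k|/(|\C_k|+|\mathcal{L}_k|)$. Therefore $1-\mathcal{F}\le M^{-1}\sum_k|\C_k\triangle\mathcal{L}_k|=2E/M$.
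\end{proof}

\subsection{Proof of the lower bounds}\label{sec:lowerproof}

For a set $D$ of positive integers, let $\lambda_D$ be the law of $\sum_{i\in D}2^{-i}\omega_i$, where the $\omega_i$ are independent and uniform on $\{0,1\}^q$. For $k\ge0$, let $\Gamma_k(D)\subseteq2^{-k}\mathbb{Z}^q$ be the set of values of the partial sum over $i\le k$, and put $\lambda_{D,k}=\lambda_{D\cap(k,\infty)}$. Then $|\Gamma_k(D)|=2^{q|D\cap[1,k]|}$, and
$$
\lambda_D=\sum_{t\in\Gamma_k(D)}\frac{\lambda_{D,k}(\cdot-t)}{|\Gamma_k(D)|}.
$$
We call the summands the \emph{pieces of level $k$}. Piece $t$ is supported in the cube $t+[0,2^{-k}]^q$.

Suppose that
\begin{equation}\label{digits}
\big|\,|D\cap[1,k]|-\alpha k/q\,\big|\le2,\qquad k\ge0.
\end{equation}
Then each piece of level $k$ has mass $2^{-\alpha k}$ up to a factor $4^q$. A ball of radius $2^{-k}$ meets at most $4^q$ of the cubes, and it contains a whole piece if its center is in $\supp(\lambda_D)$. So $\lambda_D$ is detectable with exponent $\alpha$ and a constant depending only on $q$. For the same reason, a single piece of level $k$ satisfies \eqref{upper} for all $r$, and \eqref{lower} for $r\le2^{-k}$.

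Put $D_i=\{\lceil jq/\alpha_i\rceil:j\ge1\}$, with $D_i=\emptyset$ if $\alpha_i=0$. Then $|D_i\cap[1,k]|=\lfloor\alpha_ik/q\rfloor$, so \eqref{digits} holds with $\alpha=\alpha_i$. In both parts of the proof we choose one stratum $\nu_\ell$ at random and set $\nu_i=\lambda_{D_i}/L$ for $i\ne\ell$. It suffices to show that the method fails with probability tending to $1$ under this random choice. Our bounds are uniform over methods, so by conditioning we may assume that the method is deterministic.

\begin{proof}[Proof of Theorem~\ref{theo:lower}(a)]
Let $k$ be minimal with $N=|\Gamma_k(D_\ell)|\ge4/\eps$. Then $2^{-k}\sim\delta_\ell$. Choose $t\in\Gamma_k(D_\ell)$ uniformly. Delete piece $t$ from $\lambda_{D_\ell}$ and normalize to mass $1/L$, obtaining $\nu_\ell$ with support $\XX^t$. Any piece, of any level, which is not deleted entirely keeps at least half of its mass. Hence $\nu_\ell$ is detectable with a constant depending only on $q$ and $L$.

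Let $i_0$ be the least element of $D_\ell$ exceeding $k$, so that $2^{-i_0}\sim\delta_\ell$. The point $t+2^{-i_0}(1,\dots,1)$ lies in the support of piece $t$, at distance at least $2^{-i_0}$ from all the other cubes. Thus $d_H(\XX^t,\XX^{t'})\ge2^{-i_0}$ for $t\ne t'$. An estimate can therefore be at distance less than $2^{-i_0-1}$ from at most one of these sets.

Reveal also the piece from which each sample of stratum $\ell$ was drawn. Given all the data, $t$ is uniform among the $1+Z_0$ pieces with no sample, where $Z_0$ counts the empty retained pieces. Each retained piece has probability $p=1/(L(N-1))\le\eps/3$. So $\EE Z_0\ge(N-1)e^{-2pM}\ge3M^{1/3}/\log M$. By Proposition~\ref{prop:occupancy}, the probability of success is at most $\EE[1/(1+Z_0)]\to0$.
\end{proof}

For part (b) we plant many small pieces of stratum $\ell$, each placed at random so that a single sample from it has exactly the law of a sample from stratum $\ell+1$ in the same cube.

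\begin{proof}[Proof of Theorem~\ref{theo:lower}(b)]
\emph{Step 1: the random measure.}
Choose $\ell$ such that $\alpha=\alpha_\ell$ and $\beta=\alpha_{\ell+1}$ satisfy $\beta/\alpha=\gamma$. Put
$$
D'=D_{\ell+1},\qquad D=\big\{\lceil\,\lceil j\gamma\rceil q/\beta\,\rceil:j\ge1\big\}\subseteq D'.
$$
Then $|D\cap[1,k]|=\lfloor\lfloor\beta k/q\rfloor/\gamma\rfloor$, so $D$ satisfies \eqref{digits} with exponent $\alpha$. Let $\theta=\min(\xi,\gamma-1)/2$, and let $k$ be minimal with $N=|\Gamma_k(D)|\ge4/(\theta\eps)$. Write $\Gamma=\Gamma_k(D)\subseteq\Gamma_k(D')$ and $h=2^{-k}$. The number $N$ is even.

Let $\Omega$ be a uniformly random subset of $\Gamma$ of size $N/2$. Independently, let $v_t$, $t\in\Gamma$, be independent with law $\lambda_{D'\setminus D,k}$. Define
$$
\nu_\ell=\frac1L\Big(\frac12\lambda_D+\frac1N\sum_{t\in\Omega}\lambda_{D,k}(\cdot-t-v_t)\Big).
$$
This measure has mass $1/L$. The second term consists of half of the level $k$ pieces of $\lambda_D$, each moved by at most $h$. Each stays in its own cube, because $D$ and $D'\setminus D$ are disjoint.

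We check detectability. For $r\le h$, a ball of radius $r$ meets at most $4^q$ moved pieces, each of which satisfies \eqref{upper}. For $r>h$, the moved pieces give $\BB(x,r)$ a mass of at most $\lambda_D(\BB(x,2r))$. This proves \eqref{upper}. At a point of $\supp(\lambda_D)$, \eqref{lower} follows from the term $\lambda_D/2$. At a point $x$ of a moved piece, it follows from that piece if $r\le2h$. If $r>2h$, it follows because $\BB(x,r)$ contains a ball of radius $r/2$ centered in $\supp(\lambda_D)$. So $\mu^*\in\mathfrak{P}$ for a suitable $\Lambda(q,L)$ and all $\Omega$ and $(v_t)$.

From now on constants may depend on $\xi$. We have $N\sim1/\eps$ and $h^\alpha\sim\eps$.

\smallskip
\emph{Step 2: isolated samples.}
Generate each sample by first drawing a \emph{type} and then a position.
\begin{itemize}
\item Type $(t,1)$, for $t\in\Omega$, means that the sample comes from the moved piece $t$. Its probability is $w=1/(LN)\le\theta\eps/4$.
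\item Type $(t,2)$, for $t\in\Gamma$, means that it comes from the level $k$ piece $t$ of $\nu_{\ell+1}$. Its probability is $w'=1/(L|\Gamma_k(D')|)\sim\eps^\gamma$, and $w'\le w$.
\item The type of any other sample is its stratum. The probabilities of these types, and the laws of the corresponding positions, do not depend on $\Omega$ or $(v_t)$.
\end{itemize}
Let $U_1$ be the set of $t\in\Omega$ with exactly one sample of type $(t,1)$ and none of type $(t,2)$. Let $U_2$ be the set of $t\in\Gamma\setminus\Omega$ with exactly one sample of type $(t,2)$. Put $U=U_1\cup U_2$, and let $j(t)$ be the index of the sample belonging to $t\in U$.

We apply Proposition~\ref{prop:occupancy} conditionally on $\Omega$. Since $Mw'\to0$,
$$
\EE|U_1|=\frac N2Mw(1-w-w')^{M-1}\ge\frac{M}{2L}e^{-4Mw}\ge\frac{M^{1-\theta}}{2L},\qquad
\EE|U_2|=\frac N2Mw'(1-w')^{M-1}\sim M\eps^{\gamma-1}.
$$
Both means tend to infinity, the second because $\gamma\le2$. So, with probability tending to $1$,
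\begin{equation}\label{Usizes}
|U|\ge cM^{1-\theta},\qquad |U_2|\sim M\eps^{\gamma-1}.
\end{equation}

\smallskip
\emph{Step 3: symmetry.}
Let $\mathcal{R}$ consist of $U$, $|U_2|$, $\Omega\setminus U$, the map $t\mapsto j(t)$, the types of all the other samples, and all the positions $x_1,\dots,x_M$. We claim that, given $\mathcal{R}$, the set $U_2$ is uniform among the subsets of $U$ of its size.

Each candidate for $U_2$ determines all the types, as well as the set $\Omega=(\Omega\setminus U)\cup(U\setminus U_2)$, which has size $N/2$. The probability of this configuration is $\binom{N}{N/2}^{-1}w^{|U|-|U_2|}(w')^{|U_2|}$ times the product of the probabilities of the other types. It is the same for all candidates.

The configuration is independent of $(v_t)$, and for $t\in U$ the shift $v_t$ affects no sample other than $x_{j(t)}$. Hence, given the configuration, the points $x_{j(t)}$, $t\in U$, are independent of each other and of the remaining positions. Since
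$$
\lambda_{D,k}*\lambda_{D'\setminus D,k}=\lambda_{D',k},
$$
the point $x_{j(t)}$ has law $\lambda_{D',k}(\cdot-t)$ whether $t\in U_1$ or $t\in U_2$. The joint law of the remaining positions is determined by their types. So the law of all the positions is the same for all candidates, and the claim follows.

\smallskip
\emph{Step 4: the queries.}
Condition on a value of $\mathcal{R}$ for which \eqref{Usizes} holds. Put $Q=\lfloor M^{1-\xi}\rfloor+2|U_2|$. Since $\theta<\min(\xi,\gamma-1)$, we have $Q/|U|\to0$ uniformly over such values.

A query at $j(t)$ tests whether $t\in U_2$. The answers to all other queries are determined by $\mathcal{R}$. Run the method, and let $W=\{t\in U:\widetilde z_{j(t)}=\ell+1\}$. Then continue testing new elements of $U$ in a fixed order, taking those of $W$ first, until exactly $Q$ distinct elements have been tested. By Step~3, the outcomes have the law of sampling without replacement from $U$, however the elements were chosen. So the expected number of tested elements in $U_2$ is $Q|U_2|/|U|$.

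Suppose that the method makes at most $|U_2|/2$ mistakes. Then $|W|\le3|U_2|/2$, so all of $W$ is tested, and $|W\cap U_2|\ge|U_2|/2$. By Markov's inequality, this has conditional probability at most $2Q/|U|\to0$. Thus, with probability tending to $1$, the method makes more than $|U_2|/2\ge c_\xi M\eps^{\gamma-1}$ mistakes.
\end{proof}

\section{Conclusions}

A difference in dimension can replace a minimal separation in cautious active clustering. For any finite mixture of detectable measures, a construction without tuning parameters recovers the support of each stratum at the rate that would be optimal if all labels were known. With one query per class, it classifies perfectly when consecutive exponents differ by a factor greater than $2$, and otherwise makes the least possible number of mistakes up to a constant. Two limitations remain. Classes with the same exponent must still be separated, and the lower bounds concern the full family of stratified measures, so they do not exclude better rates for smooth supports.

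\end{document}
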